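\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bS}{\mathbb{S}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Q-Learning with Nonlinear Function Approximation for Non-Markov Processes:\\ The Consistent Function Classes Are Exactly the Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the function classes for which Q-learning with least squares fitting is guaranteed to learn the optimal Q-values. The class may be nonlinear and nonconvex. We assume only that it has a free additive constant and is compact up to this constant. For every discount factor above $1/2$, the algorithm learns all optimal Q-functions that the class can represent if and only if the class is a \emph{lattice}, that is, closed under pointwise maximum and minimum. Lattices include quantization, Lipschitz and H\"older balls, and their monotone versions. On the other hand, a model with $n$ parameters, such as a neural network, fails on a problem with at most $n+1$ states that it represents exactly, unless it is a look-up table on a fixed partition.

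Over a lattice, the iterations converge for every ergodic non-Markov process in which all actions are explored, with no mixing condition. Ergodicity can also be dropped if an entropy series converges, and this condition is sharp. The limiting error with respect to the true, history dependent, optimal Q-values is then at most $2/(1-\beta)$ times the approximation error, also under $\epsilon$-greedy exploration. As an application, the algorithm learns the exact optimal Q-values of partially observed systems with summable memory decay.
\end{abstract}

\section{Introduction}

Tabular Q-learning has a guarantee that asks almost nothing of the data: if every state-action pair is tried infinitely often, the optimal Q-values are learned \cite{watkins}. With function approximation, the algorithm can fail even when the optimal Q-function lies in the chosen class \cite{baird,tvr96}.

Kara \cite{kara} studies linear function approximation when the observed process is not Markov, and discusses three situations in which the projected Bellman operator for Q-learning is a contraction. Two of them, a linear model and a covariance dominance condition, restrict the unknown process. The third restricts only the designer: the basis functions come from a quantization of the state and action spaces. A guarantee of the third kind is especially valuable for non-Markov processes, where one seldom knows enough about the data to verify anything else. However, quantization cannot use smoothness or shape information, and it leaves an error that does not vanish with more data.

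This suggests the following questions:
\begin{itemize}
\item Among all function classes, linear or not, which ones share the guarantee of quantization?
\item For these classes, what has to be assumed about the process and the exploration policy?
\item How far are the learned values from the optimal values of the original non-Markov problem?
\end{itemize}
We answer them for Q-learning in its least squares form.

\subsection{Related Work}

Convergence of Q-learning with quantization or finite memory is shown in \cite{ksy,ky23}, and \cite{ky24} treats general ergodic processes with finitely many states. The limit solves an auxiliary Markov decision process (MDP), called the stationary regime MDP in \cite{kara}. The recent work \cite{leon} applies this approach to systems with correlated noise. Tabular Q-learning for non-Markov processes whose optimal Q-values depend only on the current state is analyzed in \cite{majeed}.

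For general linear classes, sufficient conditions and counterexamples can be found in \cite{melo,leelim,mehta}. The conditions involve the transition law or the exploration policy. Analyses of fitted Q-iteration over general classes usually require the class to be nearly invariant under the Bellman operator \cite{munos}. This requirement is removed in \cite{xie} by replacing regression with a tournament, under a strong coverage assumption.

Gordon \cite{gordon} showed that fitting methods which do not expand the uniform norm are safe, and traced divergence to methods that exaggerate differences between targets. Both directions of our characterization follow this principle. Local averaging and adaptive partition methods \cite{shah,sinclair,wang} are non-expansive by design, and can be made consistent by shrinking the bandwidth. The closest work on least squares is \cite{kunnumkal}, where tabular Q-learning for a finite MDP is combined with projections that enforce a known monotonicity of the solution. Lipschitz constraints are used for off-policy interval estimation in \cite{tang}.

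Two of our ingredients are classical in other fields. Least squares projection onto a lattice reduces the uniform error, as is known in order restricted inference \cite{rwd} and for nonlinear Dirichlet forms \cite{cipriani}. The description of shift invariant lattices by difference constraints is basic in discrete convex analysis \cite{murota}. We include the short proofs. The level set iteration in Section \ref{sec:noerg} is modeled on the truncation method of De Giorgi and Stampacchia \cite{stampacchia}. To our knowledge, the characterization among arbitrary classes, the two convergence theorems, and the sharp entropy condition are new.

\subsection{Problem Formulation}

The state $S_t$ takes values in a compact metric space $\bS$, the action $U_t$ in a finite set $\bU$, and the cost satisfies $|C_t|\le\bar c$ with $\bar c>0$. The discount factor is $\beta\in(0,1)$. We write $I_t$ for all that is observed before $U_t$ is chosen. It takes values in a standard Borel space and includes $I_{t-1},U_{t-1},C_{t-1}$ and $S_t$. An environment is any sequence of stochastic kernels for $I_{t+1}$ given $(I_t,U_t)$, and $U_t$ is drawn from any distribution depending on $I_t$. Thus $S_t$ need not be a controlled Markov chain.

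The true optimal Q-values $Q^*_t(u)=Q^*_t(I_t,u)$, over all history dependent policies, form the bounded solution of
\begin{align}\label{true}
Q^*_t(u)=E\Big[C_t+\beta\min_vQ^*_{t+1}(v)\,\Big|\,I_t,\ U_t=u\Big].
\end{align}
We approximate them with one function from a class $\cH$ for each action. The following is assumed throughout.

\begin{assumption}\label{class}
$\cH\subset C(\bS)$ is nonempty, $f+a\in\cH$ for all $f\in\cH$ and $a\in\R$, and for some $s_0\in\bS$ the set $\{f-f(s_0):f\in\cH\}$ is compact in the uniform norm.
\end{assumption}

For example, any neural network with continuous activations, weights in a compact set and a free output bias satisfies this assumption. We call the environment \emph{realizable} if $Q^*_t(u)=Q^*(S_t,u)$ for all $t$ and $u$, for some $Q^*\in\cH^{\bU}$.

Starting from $Q_0\in\cH^{\bU}$, and with $V_t:=\min_uQ_t(\cdot,u)$, the iterations are
\begin{align}\label{alg}
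Q_{t+1}(\cdot,u)\in\argmin_{f\in\cH}\sum_{k\le t:\,U_k=u}\big(G_{t,k}-f(S_k)\big)^2,
\qquad G_{t,k}:=C_k+\beta V_{\tau(t,k)}(S_{k+1}),
\end{align}
where $k\le\tau(t,k)\le t$. Any measurable choice of minimizer is allowed. If the regression problem for $u$ is empty or unchanged, the previous function is kept. There are two main cases.
\begin{itemize}
\item \emph{Stored targets}, $\tau(t,k)=k$. For a look-up table on a finite set of bins, with a large enough bound on the oscillation, the fit is the average of the past targets. This is ordinary Q-learning with learning rate one over the number of visits, which is the algorithm of \cite[Theorem 2]{kara} up to the weight given to $Q_0$. For a linear class with inactive constraints, it is Q-learning with the inverse Gram matrix as gain, as in \cite{choi}.
\item \emph{Recomputed targets}, $\tau(t,k)=t$. This is fitted Q-iteration \cite{ernst} on a growing data set.
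\end{itemize}
We do not analyze gradient iterations with a scalar gain. Our results are as follows.

\begin{itemize}
\item \textbf{Ergodic processes (Section \ref{sec:erg}).} If $\cH$ is a lattice, (\ref{alg}) converges to the unique solution of the projected Bellman equation of the stationary regime MDP (Theorem \ref{thm:erg}).
\item \textbf{Arbitrary processes (Section \ref{sec:noerg}).} If in addition an entropy series converges, it suffices to try every action infinitely often near every recurring state. We bound the error with respect to (\ref{true}) (Theorem \ref{thm:main}), and show that the entropy condition cannot be relaxed (Proposition \ref{prop:sharp}).
\item \textbf{Characterization (Section \ref{sec:conv}).} For $\beta>1/2$, every class that is not a lattice fails on a realizable finite MDP (Theorem \ref{thm:char}). Among parametric models, only look-up tables can be consistent (Corollary \ref{cor:par}).
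\item \textbf{Partial observation (Section \ref{sec:pomdp}).} A lattice of functions of the entire history learns the exact optimal Q-values, with no finite-memory error (Corollary \ref{cor:pomdp}).
\end{itemize}

\begin{remark}
We write $\|\cdot\|$ for the uniform norm and $\|\cdot\|_A$ for the supremum over the states in $A$ and all actions. The letter $K$ stands for a finite constant that can change between occurrences.
\end{remark}

\section{Q-Learning over Lattices for Ergodic Processes}\label{sec:erg}

\subsection{Lattice Classes and Projection}

Define
\[
d(s,s'):=\max_{f\in\cH}\,[f(s)-f(s')],\qquad \rho(s,s'):=d(s,s')+d(s',s),\qquad R:=\max_{s,s'}d(s,s').
\]
By Assumption \ref{class}, $d$ is continuous and $\rho$ is a continuous pseudometric. For $f,g\in\cH$,
\begin{align}\label{lip}
|(f-g)(s)-(f-g)(s')|\le\rho(s,s').
\end{align}
Minimizers in (\ref{alg}) exist by compactness. Their residuals sum to zero, since the additive constant is free. A fit therefore has norm at most $R$ plus the largest absolute target, and induction gives
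\begin{align}\label{bdd}
\sup_t\|Q_t\|\le\max\Big\{\|Q_0\|,\frac{R+\bar c}{1-\beta}\Big\}.
\end{align}

For a finite set $D\subset\bS$, the set $\cH_D\subset\R^D$ of restrictions to $D$ is closed. We will also use the following fact:
\begin{align}\label{finite}
h\in C(\bS)\ \text{ and }\ h|_D\in\cH_D\text{ for all finite }D\quad\Longrightarrow\quad h\in\cH.
\end{align}
To see it, let $D$ increase to a dense set and take a uniformly convergent subsequence of the interpolating members of $\cH$.

We call $\cH$ a \emph{lattice} if $f\vee g$ and $f\wedge g$ belong to $\cH$ whenever $f,g\in\cH$. Let
\[
\cH^{d}:=\{h:\bS\to\R\ :\ h(s)-h(s')\le d(s,s')\text{ for all }s,s'\}.
\]
This is a convex lattice of continuous functions, and it contains $\cH$.

\begin{lemma}\label{lem:struct}
$\cH$ is a lattice if and only if $\cH=\cH^d$. In particular, every lattice is convex.
\end{lemma}
\begin{proof}
Let $\cH$ be a lattice, $h\in\cH^d$, and $D$ finite. For $s,s'\in D$, take $f_{s,s'}\in\cH$ attaining $d(s,s')$, shifted so that $f_{s,s'}(s')=h(s')$. Then $f_{s,s'}(s)\ge h(s)$. Hence $\max_{s\in D}f_{s,s'}$ dominates $h$ on $D$ with equality at $s'$, and $\min_{s'\in D}\max_{s\in D}f_{s,s'}=h$ on $D$. By (\ref{finite}), $h\in\cH$. The other direction is immediate.
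\end{proof}

Examples are given by any continuous bounds on pairwise differences that vanish on the diagonal and can be satisfied. The bound $L|s-s'|^\alpha$ gives a Lipschitz or H\"older ball. The bound $L\sum_i(s_i-s'_i)_+$ gives the nondecreasing functions with slopes at most $L$. On a finite set, the bound that is $0$ within a bin and $R$ across bins gives quantization.

All of our positive results rest on the sign of the residual over a level set of the error.

\begin{lemma}\label{lem:level}
Let $\cH$ be a lattice, let $(S,G)$ be a random pair with $G$ bounded, and let $f$ minimize $E[(G-f(S))^2]$ over $\cH$. Let $g\in\cH$, $a\in\R$, and let $\psi(z)$ be either $(z-a)_+$ or $\one_{\{z>a\}}$. Then
\[
E\big[(G-f(S))\,\psi(f(S)-g(S))\big]\ge0,\qquad E\big[(G-f(S))\,\psi(g(S)-f(S))\big]\le0.
\]
\end{lemma}
\begin{proof}
For $h>0$ let $w:=\min\{(f-g-a)_+,h\}$. Then
\[
f-w=\big(f\wedge(g+a)\big)\vee(f-h)\in\cH.
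\]
By convexity, $f-\varepsilon w\in\cH$ for $\varepsilon\in[0,1]$. Differentiating the squared error at $\varepsilon=0$ gives $E[(G-f(S))w(S)]\ge0$. Taking $h$ large proves the first inequality for $(z-a)_+$. Dividing by $h$ and letting $h\downarrow0$ proves it for the indicator. The second inequality is the first one for the lattice $-\cH$ and the response $-G$.
\end{proof}

The lemma applies in particular to empirical distributions, and so to (\ref{alg}).

\subsection{Stationary Regime MDP}

\begin{assumption}\label{erg}
\begin{itemize}
\item[i.] The empirical distributions of $(S_{t+1},S_t,C_t,U_t)$ converge weakly, almost surely, to a probability measure $\pi$. We write $(S',S,C,U)$ for a vector with law $\pi$, and $\bS_\pi$ for the support of $S$.
\item[ii.] For every $u$, the measure $\pi(S\in\cdot\,,U=u)$ has support $\bS_\pi$.
\end{itemize}
\end{assumption}

Part (i) implies that $S$ and $S'$ have the same law. As in \cite{kara}, the Bellman operator of the stationary regime MDP is
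\[
TQ(s,u):=E^\pi\Big[C+\beta\min_vQ(S',v)\,\Big|\,S=s,\ U=u\Big].
\]
We say that $Q\in\cH^\bU$ solves the \emph{projected Bellman equation} if, for each $u$, the function $Q(\cdot,u)$ is a least squares fit in $\cH$ to $TQ(\cdot,u)$ under $\pi(\cdot\,|\,U=u)$. When the fits are unique on $\bS_\pi$, we denote the fitting map by $\Pi$.

\begin{prop}\label{prop:contr}
Let $\cH$ be a lattice and let Assumption \ref{erg} hold. Then the fits are unique on $\bS_\pi$, and
\[
\|\Pi TQ-\Pi T\tilde Q\|_{\bS_\pi}\le\beta\|Q-\tilde Q\|_{\bS_\pi}.
\]
Hence the projected Bellman equation has a solution $Q^\pi$, which is unique on $\bS_\pi$.
\end{prop}
\begin{proof}
Fix $u$ and condition on $U=u$. Fitting $TQ(\cdot,u)$ is the same as fitting the response $G=C+\beta\min_vQ(S',v)$. Let $f$ be a fit, and define $\tilde G,\tilde f$ likewise. We have $|G-\tilde G|\le a:=\beta\|Q-\tilde Q\|_{\bS_\pi}$ almost surely. Put $A:=\{f-\tilde f>a\}$. Lemma \ref{lem:level} gives
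\[
E[(G-f(S))\one_A(S)]\ge0\ge E[(\tilde G-\tilde f(S))\one_A(S)].
\]
But $G-f(S)<\tilde G-\tilde f(S)$ when $S\in A$. Thus the open set $A$ has measure zero and does not meet $\bS_\pi$. Exchanging $f$ and $\tilde f$ proves the bound, and the case $Q=\tilde Q$ gives uniqueness of the fit. The restrictions of $\cH^\bU$ to $\bS_\pi$ form a complete space, so the contraction has a unique fixed point.
\end{proof}

\subsection{Convergence of the Algorithm}

\begin{theorem}\label{thm:erg}
Let $\cH$ be a lattice and let Assumption \ref{erg} hold. Then $\|Q_t-Q^\pi\|_{\bS_\pi}\to0$ almost surely. If the environment is realizable, then $Q^\pi=Q^*$ on $\bS_\pi$.
\end{theorem}
\begin{proof}
Fix a path on which the empirical distributions converge. Let $e_t:=Q_t-Q^\pi$ and $\bar e:=\limsup_t\|e_t\|_{\bS_\pi}$, which is finite by (\ref{bdd}). Take $a>\beta\bar e$ and put
\[
\xi_k:=C_k+\beta\min_vQ^\pi(S_{k+1},v)-Q^\pi(S_k,U_k).
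\]
By (\ref{lip}) and $\tau(t,k)\ge k$, there is $k_0$ such that for all $t\ge k$,
\[
|G_{t,k}-Q^\pi(S_k,U_k)-\xi_k|\le a+\eta_k,\qquad \eta_k:=\rho(S_{k+1},\bS_\pi)+K\one_{\{k<k_0\}}.
\]
The time averages of $\eta_k$ tend to zero, because $\rho(\cdot,\bS_\pi)$ is continuous and vanishes on $\bS_\pi$.

Fix $u$ and let $w_t:=(e_{t+1}(\cdot,u)-a)_+$. Lemma \ref{lem:level} applied to (\ref{alg}) gives
\begin{align}\label{energy}
0\le\sum_{k\le t:\,U_k=u}\big(G_{t,k}-Q_{t+1}(S_k,u)\big)w_t(S_k)
\le\sum_{k\le t:\,U_k=u}\big(\xi_k+\eta_k-w_t(S_k)\big)w_t(S_k).
\end{align}
The sequence $Q_{t+1}(\cdot,u)$ is relatively compact. Let $f\in\cH$ be any of its uniform limit points, and let $w:=(f-Q^\pi(\cdot,u)-a)_+$. Divide (\ref{energy}) by $t+1$ and pass to the limit along the subsequence. With $\xi:=C+\beta\min_vQ^\pi(S',v)-Q^\pi(S,U)$, we obtain
\[
E^\pi\big[w(S)^2\one_{\{U=u\}}\big]\le E^\pi\big[\xi\,w(S)\one_{\{U=u\}}\big].
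\]
The right side is nonpositive, by the second inequality of Lemma \ref{lem:level} for the minimizer $Q^\pi(\cdot,u)$. Thus $w=0$ on $\bS_\pi$, that is, $f-Q^\pi(\cdot,u)\le a$ there. Reversing the signs gives the lower bound $-a$. Hence $\bar e\le a$ for every $a>\beta\bar e$, and $\bar e=0$.

In the realizable case, define $\xi_k$ and $\xi$ with $Q^*$ in place of $Q^\pi$. By (\ref{true}), $\xi_k\varphi(S_k,U_k)$ is a bounded martingale difference sequence for each continuous $\varphi$. Its time averages vanish, so $E^\pi[\xi\varphi(S,U)]=0$. Therefore $TQ^*=Q^*$ $\pi$-almost everywhere, and $Q^*$ solves the projected Bellman equation.
\end{proof}

\section{Error Analysis without Ergodicity}\label{sec:noerg}

Assumption \ref{erg} is hard to verify when the exploration policy depends on $Q_t$. We now replace it with the analogue of the condition in \cite{watkins}. Let $\bS_\infty$ be the random set of limit points of $\{S_t\}$. It is compact, and $\rho(S_t,\bS_\infty)\to0$.

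\begin{assumption}\label{explore}
Almost surely, for every $u$ and every open set $O$ that meets $\bS_\infty$, we have $(S_t,U_t)\in O\times\{u\}$ infinitely often.
\end{assumption}

The controller can enforce this assumption in any environment. By the conditional Borel--Cantelli lemma, applied to a countable base of open sets, it holds whenever each action has conditional probability bounded away from zero. This includes $\epsilon$-greedy exploration.

\begin{assumption}\label{entropy}
For each $j\ge0$ there is a Borel partition $\mathcal P_j$ of $\bS$ into at most $2^j$ cells of $\rho$-diameter at most $r_j$, where $\sum_jr_j<\infty$.
\end{assumption}

For an $\alpha$-H\"older ball on a compact subset of $\R^n$, one can take $r_j=K2^{-j\alpha/n}$.

\subsection{An Error Bound for the True Optimal Q-Values}

For $F\in\cH^\bU$, define its approximation error along the trajectory by
\[
\lambda(F):=\limsup_t\max_u|F(S_t,u)-Q_t^*(u)|.
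\]
It accounts both for the restriction to $\cH$ and for the information lost in replacing $I_t$ with $S_t$.

\begin{theorem}\label{thm:main}
Let $\cH$ be a lattice and let Assumptions \ref{explore} and \ref{entropy} hold. Then, almost surely, for all $F\in\cH^\bU$,
\begin{align}\label{unif}
\limsup_t\|Q_t-F\|_{\bS_\infty}\le\frac{1+\beta}{1-\beta}\,\lambda(F).
\end{align}
Consequently,
\begin{align}\label{oracle}
\limsup_t\max_u|Q_t(S_t,u)-Q^*_t(u)|\le\frac{2}{1-\beta}\inf_{F\in\cH^\bU}\lambda(F).
\end{align}
In a realizable environment, $\|Q_t-Q^*\|_{\bS_\infty}\to0$ almost surely.
\end{theorem}

The difficulty is that different regions may be sampled at arbitrarily different rates. Noise in a heavily sampled region can then outweigh all the data in a lightly sampled one, and a uniform law of large numbers does not help. Even linear least squares can be inconsistent under unbalanced adaptive sampling \cite{laiwei}. Our proof shows that if many samples have a large error, then twice as many have a slightly smaller error. Under Assumption \ref{entropy} this doubling could be repeated forever, which is impossible with finitely many samples.

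\begin{proof}
\textbf{Step 1: the noise.} Let $\xi_k:=C_k+\beta\min_vQ^*_{k+1}(v)-Q^*_k(U_k)$. By (\ref{true}), $E[\xi_k|I_k,U_k]=0$, and $|\xi_k|\le\sigma:=2\bar c/(1-\beta)$. Fix a rational $\kappa\in(0,\sigma)$. For a Borel set $A$ and an action $u$, let $\chi_k:=\one_{\{S_k\in A,\,U_k=u\}}$. By Hoeffding's lemma,
\[
\exp\Big(\pm\frac{\kappa}{\sigma^2}\sum_{k\le t}\chi_k\xi_k-\frac{\kappa^2}{2\sigma^2}\sum_{k\le t}\chi_k\Big)
\]
is a supermartingale for either sign. The maximal inequality shows that, outside an event of probability $2\exp(-2^j)$,
\begin{align}\label{conc}
\Big|\sum_{k\le t}\chi_k\xi_k\Big|\le\frac\kappa2\sum_{k\le t}\chi_k+\frac{\sigma^22^j}{\kappa}\qquad\text{for all }t.
\end{align}
There are at most $2^{2^j}$ unions of cells of $\mathcal P_j$, and $\sum_j2^{2^j}\exp(-2^j)<\infty$. So there is almost surely a $j_0$ such that (\ref{conc}) holds for all $j\ge j_0$, all such unions $A$, and all $u$. We fix a path where this is true for every rational $\kappa$ and where Assumption \ref{explore} holds. This choice does not depend on $F$.

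\textbf{Step 2: the level sets.} Fix $F$, and let $e_t:=Q_t-F$ and $\bar e:=\limsup_t\|e_t\|_{\bS_\infty}$. Take $b>\beta\bar e+(1+\beta)\lambda(F)$. We have
\[
G_{t,k}-F(S_k,U_k)-\xi_k=\beta\Big(V_{\tau(t,k)}(S_{k+1})-\min_vQ^*_{k+1}(v)\Big)+Q_k^*(U_k)-F(S_k,U_k).
\]
By (\ref{lip}), there is $k_0$ such that this is at most $b$ in absolute value for all $t\ge k\ge k_0$. By (\ref{bdd}), the absolute values of the terms with $k<k_0$ sum to at most some $L<\infty$, uniformly in $t$. Increase $j_0$ so that $L\le\sigma^22^{j_0}/\kappa$.

Fix $t$ and $u$, write $e:=e_{t+1}(\cdot,u)$, and let
\[
\mathcal N(a):=\{k\le t:\ U_k=u,\ e(S_k)>a\},\qquad N(a):=|\mathcal N(a)|.
\]
For $a\ge b+\kappa$, Lemma \ref{lem:level} with the indicator gives
\[
0\le\sum_{k\in\mathcal N(a)}\big(G_{t,k}-F(S_k,u)-e(S_k)\big)\le\sum_{k\in\mathcal N(a)}\xi_k+L-\kappa N(a).
\]
For $j\ge j_0$, let $A$ be the union of the cells of $\mathcal P_j$ that are contained in $\{e>a\}$. By (\ref{lip}), $A\supset\{e>a+r_j\}$. We use (\ref{conc}) for the samples in $A$ and $|\xi_k|\le\sigma$ for the others, and get
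\[
\kappa N(a)\le\frac\kappa2N(a)+\frac{2\sigma^22^j}{\kappa}+\sigma\big(N(a)-N(a+r_j)\big).
\]
With $n_j:=8\sigma^22^j/\kappa^2$, it follows that
\begin{align}\label{decay}
a\ge b+\kappa\ \text{ and }\ N(a)\ge n_j\quad\Longrightarrow\quad N(a+r_j)\le\Big(1-\frac{\kappa}{4\sigma}\Big)N(a).
\end{align}

\textbf{Step 3: doubling.} Let $\ell:=\lceil3\sigma/\kappa\rceil$, so that $(1-\kappa/(4\sigma))^\ell\le1/2$, and define
\[
a_j:=b+\kappa+\ell\sum_{i\ge j}r_i .
\]
Suppose that $N(a_j)\ge n_j$ for some $j\ge j_0$. Since $N$ is nonincreasing, (\ref{decay}) applies at $a=a_j-mr_j$ for $m=1,\dots,\ell$. This gives $N(a_{j+1})\ge2N(a_j)\ge n_{j+1}$. By induction, $N(a_i)\ge n_i$ for all $i\ge j$, which contradicts $N\le t+1$. We conclude that
\begin{align}\label{count}
N(a_j)<n_j\qquad\text{for all }j\ge j_0\text{ and all }t.
\end{align}

\textbf{Step 4: conclusion.} Choose $j\ge j_0$ with $a_j\le b+2\kappa$. Cover $\bS_\infty$ by finitely many open sets that meet it and have $\rho$-diameter at most $\kappa$. For large $t$, each of them contains at least $n_j$ samples with action $u$. By (\ref{count}), one of these samples has $e\le b+2\kappa$. Thus $e\le b+3\kappa$ on $\bS_\infty$ by (\ref{lip}). The same argument with reversed signs gives $e\ge-b-3\kappa$. Letting $\kappa\downarrow0$ and decreasing $b$, we get $\bar e\le\beta\bar e+(1+\beta)\lambda(F)$, which is (\ref{unif}). Finally, $|Q_t(S_t,u)-F(S_t,u)|\le\|e_t\|_{\bS_\infty}+\rho(S_t,\bS_\infty)$, and (\ref{oracle}) follows from the triangle inequality.
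\end{proof}

\begin{remark}
The proof also gives a finite time statement. Take a realizable environment and recomputed targets, so that we may use $L=0$ and $b=\beta\|Q_t-Q^*\|$. Choose $j$ with $\ell\sum_{i\ge j}r_i\le\kappa$. With probability at least $1-2|\bU|\sum_{i\ge j}2^{2^i}\exp(-2^i)$,
\[
\|Q_{t+1}-Q^*\|\le\beta\|Q_t-Q^*\|+3\kappa
\]
at every time by which each $\rho$-ball of radius $\kappa$ has been sampled $n_j$ times with each action. The total number of samples does not enter the bound.
\end{remark}

\subsection{Sharpness of the Entropy Condition}

No weaker condition on the decay of $r_j$ can replace Assumption \ref{entropy}.

\begin{prop}\label{prop:sharp}
Let $r_m\downarrow0$ with $\sum_mr_m=\infty$. There is a lattice $\cH$ whose state space has, for every $m$, a partition into at most $2^m$ cells of $\rho$-diameter at most $4(r_m+2^{-m})$, and there is a realizable environment satisfying Assumption \ref{explore}, such that
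\[
\limsup_t\|Q_t-Q^*\|_{\bS_\infty}>0\quad\text{almost surely}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

\section{On Function Classes That Are Not Lattices}\label{sec:conv}

In this section $\cH$ is any class that satisfies Assumption \ref{class}. No convexity or smoothness is assumed.

\subsection{An Amplification Result for Least Squares}

For a finite set $D$, positive weights $p$ and data $x\in\R^D$, a \emph{$p$-fit} of $x$ is a minimizer of $\sum_kp_k(v(k)-x(k))^2$ over $v\in\cH$. Adding a constant to $x$ adds the same constant to its fits. We write $\one_k$ for the indicator of the point $k$, and $\one_{\ne k}:=1-\one_k$. The next lemma shows that, outside lattices, some perturbation of the data is almost doubled by the fit.

\begin{lemma}\label{lem:amp}
Suppose that $\cH$ is not a lattice and $\beta>1/2$. Then there are a finite set $D\subset\bS$, distinct points $i,j\in D$, a positive probability vector $p$ on $D$, a function $f\in\cH$ and a number $\theta\ne0$ such that every $p$-fit $v$ of $f+\theta\one_{\ne j}$ satisfies
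\begin{align}\label{amp}
\frac{\beta\Delta(v)}{\theta}>1,\qquad\text{where}\quad\Delta(v):=(v-f)(i)-(v-f)(j).
\end{align}
Moreover, for some $\eta>0$, (\ref{amp}) holds for all fits with weights within $\eta$ of $p$ and data within $\eta$ of $f+\theta\one_{\ne j}+a$, for any constant $a$.
\end{lemma}
\begin{proof}
For a finite set $D$, $x\in\R^D$ and $k\in D$, consider the closed set
\[
\Sigma(x,k):=\{z\in\R:\ x+z\one_k\in\cH_D\}.
\]
Suppose that it has a unique element $z_k$ of least absolute value. Give weight $\varepsilon$ to $k$ and weight $1$ to the other points; normalizing does not change the fits. Any fit $v$ of $x$ has squared error at most $\varepsilon z_k^2$. So $|v(k)-x(k)|\le|z_k|$, and $v\to x$ off $k$ as $\varepsilon\to0$. Since $\cH_D$ is closed,
\begin{align}\label{light}
\text{all fits of $x$ converge to $x+z_k\one_k$ on $D$ as the weight of $k$ tends to zero.}
\end{align}

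\emph{Case 1: some $\Sigma(x,j)$ is not an interval.} Then $|D|\ge2$, and there are $f\in\cH$ and $h>0$ such that $f+h\one_j\in\cH_D$, while $f+z\one_j\notin\cH_D$ for $0<z<h$. Choose $z\in(h/2,\beta h)$ and any $i\in D\setminus\{j\}$. The data $f+z\one_j$ equal $f+\theta\one_{\ne j}$ up to a constant, with $\theta=-z$. By (\ref{light}), their fits tend to $f+h\one_j$ as the weight of $j$ tends to zero. Thus $\beta\Delta(v)/\theta\to\beta h/z>1$.

\emph{Case 2: every nonempty $\Sigma(x,k)$ is an interval.} Applied to two-point sets, this shows that $f(s)-f(s')$ takes every value in $[-d(s',s),d(s,s')]$ as $f$ ranges over $\cH$. Since $\cH$ is not a lattice, there is $x\in\cH^d\setminus\cH$. By (\ref{finite}), there is a finite $D$ with $x|_D\notin\cH_D$, and we take a minimal one. By the preceding observation, $|D|\ge3$.

By minimality, each $\Sigma(x,k)$ with $k\in D$ is a nonempty closed interval that does not contain $0$. Let $z_k\ne0$ be its point nearest to $0$. There are at least three of these numbers, so two of them have the same sign, say $z_i$ and $z_j$ with $|z_i|\ge|z_j|$. Take $f\in\cH$ with $f=x+z_j\one_j$ on $D$. Then $x$ equals $f+\theta\one_{\ne j}$ up to a constant, with $\theta=z_j$. As the weight of $i$ tends to zero, (\ref{light}) gives $v-f\to z_i\one_i-z_j\one_j$. Hence
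\[
\frac{\beta\Delta(v)}{\theta}\to\beta\,\frac{z_i+z_j}{z_j}\ge2\beta>1 .
\]

In both cases a small enough positive weight gives (\ref{amp}). For the last claim we may take $a=0$. If the weights and the data converge to $p$ and $f+\theta\one_{\ne j}$, then the fits are bounded and all their limit points are $p$-fits of $f+\theta\one_{\ne j}$. The strict inequality (\ref{amp}) therefore holds in a neighborhood.
\end{proof}

\subsection{Characterization of the Consistent Classes}

We feed the amplified difference back through the Bellman operator. With the objects of Lemma \ref{lem:amp}, and parameters $q\in(0,1]$ and $A,M>0$, define an MDP with state space $D$ and actions $\{0,1\}$:
\begin{itemize}
\item Under action $1$, the state $j$ stays at $j$. Any other state moves to $i$ with probability $q$ and to $j$ otherwise. The cost is $f(S_t)-\beta f(S_{t+1})+\zeta_t$, where the $\zeta_t$ are independent and uniform on $[-A,A]$.
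\item Under action $0$, the next state is drawn from $p$, and the cost is $f(S_t)+M$.
\end{itemize}
For $M\ge\|f\|$, the Bellman equation is solved by
\[
Q^*(\cdot,1)=f,\qquad Q^*(\cdot,0)=f+M+\beta\sum_kp_kf(k),
\]
so the MDP is realizable. Let $S_0\sim p$, and explore by repeating the actions $1,0,0$. The states at which action $1$ is used are independent with law $p$, and so are the states at which the second $0$ is used. Assumptions \ref{erg} and \ref{explore} hold by the law of large numbers, with $\bS_\pi=\bS_\infty=D$.

\begin{prop}\label{prop:trap}
For $q=1$ and suitable $A$ and $M$, the iterations (\ref{alg}) with stored targets, started from $Q_0=Q^*$, satisfy $\limsup_t\|Q_t-Q^*\|_D\ge|\theta|/4$ with positive probability.
\end{prop}
\begin{proof}
See Appendix \ref{app:trap}.
\end{proof}

\begin{theorem}\label{thm:char}
Let $\cH$ satisfy Assumption \ref{class}, and fix $\beta\in(1/2,1)$. The following are equivalent.
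\begin{itemize}
\item[i.] $\cH$ is a lattice.
\item[ii.] $\cH$ is defined by bounds on pairwise differences, that is, $\cH=\cH^d$.
\item[iii.] $\cH$ is \emph{consistent}: for every finite action set, every realizable environment and every exploration policy for which Assumption \ref{erg} holds, Q-learning with stored targets satisfies $\|Q_t-Q^*\|_{\bS_\pi}\to0$ almost surely, from every $Q_0$.
\item[iv.] For every process as in (iii), all solutions of the projected Bellman equation agree with $Q^*$ on $\bS_\pi$.
\end{itemize}
If these statements fail, then (iii) and (iv) fail on finite MDPs with two actions.
\end{theorem}
\begin{proof}
Statements (i) and (ii) are equivalent by Lemma \ref{lem:struct}. They imply (iii) and (iv) by Theorem \ref{thm:erg} and Proposition \ref{prop:contr}.

If $\cH$ is not a lattice, Proposition \ref{prop:trap} shows that (iii) fails. For (iv), let $v$ be a $p$-fit of $f+\theta\one_{\ne j}$, and use the MDP above with $q:=\theta/(\beta\Delta(v))$, which lies in $(0,1)$ by (\ref{amp}). Let $a$ solve $a=\beta((v-f)(j)+a)$, and put
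\[
Q(\cdot,1):=v+a,\qquad Q(\cdot,0):=f+M+\beta\sum_kp_k(v(k)+a).
\]
For large $M$ we have $\min_uQ(\cdot,u)=v+a$. Then, on $D$, $TQ(\cdot,0)=Q(\cdot,0)$ and
\[
TQ(\cdot,1)=f+\beta\big((v-f)(j)+a\big)+\beta q\Delta(v)\one_{\ne j}=f+\theta\one_{\ne j}+a.
\]
The function $v+a$ is a $p$-fit of the right side. Thus $Q$ solves the projected Bellman equation, and it differs from $Q^*$ on $D$ because $\Delta(v)\neq0$.
\end{proof}

\begin{remark}
Statement (iv) does not refer to an algorithm. Changing how often the targets are recomputed does not change the projected Bellman equation, so it cannot remove the wrong solution. Enlarging the class can: by Lemma \ref{lem:struct} and Theorem \ref{thm:char}, $\cH^d$ is the smallest consistent class that contains $\cH$. Lattices are consistent for all $\beta\in(0,1)$, but we do not classify the consistent classes for $\beta\le1/2$.
\end{remark}

\subsection{Parametric Classes}

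\begin{corollary}\label{cor:par}
Let $\beta>1/2$, and let $\cH=\{f_w:w\in W\}$ with $W\subset\R^n$ satisfy Assumption \ref{class}. Suppose that $w\mapsto f_w(s)$ is locally Lipschitz for each $s$. Then at least one of the following holds.
\begin{itemize}
\item[i.] There is a partition of $\bS$ into at most $n$ bins such that the difference of any two members of $\cH$ is constant on each bin.
\item[ii.] On some realizable MDP with two actions and at most $n+1$ states, explored as above, Q-learning with stored targets started from $Q^*$ fails to converge to $Q^*$ with positive probability.
\end{itemize}
\end{corollary}
\begin{proof}
If the equivalence relation $\rho(s,s')=0$ has at most $n$ classes, (i) follows from (\ref{lip}). Otherwise, let $D_0$ consist of $n+1$ inequivalent points. The set $\cH_{D_0}\subset\R^{n+1}$ is a locally Lipschitz image of a subset of $\R^n$, so it has Lebesgue measure zero.

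Suppose it were a lattice. By Lemma \ref{lem:struct} on $D_0$, it would be the polyhedron given by $h(s)-h(s')\le d(s,s')$ for distinct $s,s'\in D_0$. Each of these inequalities is strict for some member, since $-d(s',s)<d(s,s')$. The average of these members would be an interior point, a contradiction. So Lemma \ref{lem:amp} applies with $D\subset D_0$, and Proposition \ref{prop:trap} gives (ii).
\end{proof}

If $\bS$ is connected, (i) means that $\cH$ consists of the shifts of a single function. Alternative (ii) therefore applies to every nontrivial neural network on a connected domain that has locally Lipschitz activations, weights in a compact set and a free output bias. This is so even though the network represents $Q^*$ exactly and every regression is solved to global optimality.

\section{Function Approximation for POMDPs using the Entire History}\label{sec:pomdp}

Let the observations $Y_t$ take values in a finite set $\mathbb Y$. We assume that the cost is part of what is observed, $C_t=c(U_t,Y_{t+1})\in[0,1]$. Let $\mathbb A:=(\bU\times\mathbb Y)\cup\{\ast\}$ and $\bS:=\mathbb A^{\mathbb N}$, with the product topology. As the state we take the whole history, most recent symbol first:
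\[
S_t:=\big((U_{t-1},Y_t),(U_{t-2},Y_{t-1}),\dots,(U_0,Y_1),\ast,\ast,\dots\big).
\]
Let $g(\cdot|S_t,u)$ be the law of $Y_{t+1}$ given the history and $U_t=u$. Write $n(s,s')$ for the length of the common initial segment of $s$ and $s'$.

\begin{assumption}\label{memory}
There is a nonincreasing sequence $\gamma_k$, with $\sum_k\gamma_k<\infty$ and $\gamma_\infty:=0$, such that for all possible histories $s,s'$ and all $u$,
\[
\tfrac12\sum_y|g(y|s,u)-g(y|s',u)|\le\gamma_{n(s,s')}.
\]
\end{assumption}

A partially observed MDP (POMDP) satisfies this assumption if its filter forgets the prior at a summable rate, uniformly over the observations and actions. This is stronger than the filter stability in expectation used in \cite{kara,ky23}. In return, no window has to be fixed and no ergodicity is needed. We use the lattice
\begin{align}\label{hist}
\cH:=\Big\{f:\ |f(s)-f(s')|\le\frac{\gamma_{n(s,s')}}{(1-\beta)^2}\text{ for all }s,s'\in\bS\Big\}.
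\end{align}
The bound in (\ref{hist}) is a pseudometric, and it equals $d(s,s')$. Each fit in (\ref{alg}) is a finite convex quadratic program for the values at the visited histories. Its solution extends to $\bS$ by $f(s)=\min_k[f(S_k)+d(s,S_k)]$.

\begin{corollary}\label{cor:pomdp}
Let Assumption \ref{memory} hold, and run (\ref{alg}) with the class (\ref{hist}) under $\epsilon$-greedy exploration, or under any other policy that satisfies Assumption \ref{explore}. Then
\[
\max_u|Q_t(S_t,u)-Q^*_t(u)|\to0\quad\text{almost surely}.
\]
In particular, the greedy actions $\hat U_t\in\argmin_uQ_t(S_t,u)$ satisfy $Q^*_t(\hat U_t)-\min_uQ^*_t(u)\to0$.
\end{corollary}
\begin{proof}
The optimal values are a function $Q^*(s,u)\in[0,1/(1-\beta)]$ on the possible histories. Let $\omega_k$ be the supremum of $|Q^*(s,u)-Q^*(s',u)|$ over all $u$ and all possible $s,s'$ with $n(s,s')\ge k$. Couple the next observations from $s$ and $s'$ so that they differ with probability at most $\gamma_k$. When they agree, the new histories share at least $k+1$ symbols. So (\ref{true}) gives
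\[
\omega_k\le\frac{\gamma_k}{1-\beta}+\beta\omega_{k+1}\le\frac{\gamma_k}{1-\beta}+\beta\omega_k,
\]
and $\omega_k\le\gamma_k/(1-\beta)^2$. The function $s\mapsto\inf_{s'}[Q^*(s',u)+d(s,s')]$, with the infimum over possible histories, extends $Q^*(\cdot,u)$ to a member of $\cH$. Hence the environment is realizable.

Assumption \ref{class} holds by the Arzel\`a--Ascoli theorem. Let $\mathcal P_j$ consist of the cylinders of length $k_j:=\lfloor j/\log_2|\mathbb A|\rfloor$. Then we can take $r_j=2\gamma_{k_j}/(1-\beta)^2$, which is summable. The result follows from (\ref{oracle}).
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\textbf{The class.} For $j\ge1$ let $\delta_j:=\min\{r_{3j+1},1/2\}$. Since $r_m$ is monotone, $\sum_j\delta_j=\infty$. Define intervals $J_j:=[x_j-\delta_j,x_j]\subset[0,1]$ as follows: $x_1=1$, and $x_{j+1}=x_j-\delta_j$ if this exceeds $1/2$, while $x_{j+1}=1$ otherwise. The indices then split into finite \emph{sweeps}. In each sweep the intervals move from right to left and cover $[1/2,1]$.

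Let the \emph{layer} $\Lambda_j$ consist of $8^j$ points of the segment $J_j\times\{1/j\}\subset\R^2$. Identify $[0,1]$ with $[0,1]\times\{0\}$, and let $\bS:=[0,1]\cup\bigcup_j\Lambda_j$, which is compact. Let $\cH$ consist of the functions $f$ that are nondecreasing and $1$-Lipschitz on $[0,1]$ and satisfy
\[
f(x_j-\delta_j)\le f(s)\le f(x_j)\qquad\text{for all }s\in\Lambda_j,\ j\ge1.
\]
This is a lattice. It is closed and equicontinuous, with oscillation at most $1$, so Assumption \ref{class} holds.

For $m\ge2$, the layers with $j\le(m-2)/3$ have fewer than $2^{m-1}$ points in total. Make each of these points a cell. All other layers have $\delta_j\le r_m$. Divide the remaining points of $\bS$ into $2^{m-1}$ cells according to equal subintervals for their first coordinate. These cells have $\rho$-diameter at most $2(2^{1-m}+2r_m)$, as required. For $m\le1$ a single cell suffices, since $\rho\le2$.

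\textbf{The process.} There is one action. The state visits each point of $\Lambda_1$ once, then each point of $\Lambda_2$, and so on. The costs are independent and uniform on $\{-1,1\}$. Then $Q^*=0\in\cH$, $\bS_\infty=[1/2,1]$, and Assumption \ref{explore} holds. Almost surely, for all large $j$, at least $8^j/3$ of the costs incurred in $\Lambda_j$ equal $1$. Fix such a path, and suppose that $\|Q_t\|_{\bS_\infty}\to0$. By equicontinuity there is $k_0$ such that
\begin{align}\label{resid}
|G_{t,k}-Q_{t+1}(S_k)-C_k|\le1/4\qquad\text{for all }t\ge k\ge k_0.
\end{align}

\textbf{An improving direction.} Let $t$ be the last time of a late sweep, and let $f:=Q_{t+1}$. Then $f(1)-f(1/2)<1/2$. So this sweep contains an index $j$ with
\[
h:=\delta_j-\big(f(x_j)-f(x_j-\delta_j)\big)>0.
\]
Define $\tilde f$ as follows. On $[0,1]$, let $\tilde f(x):=f(x)+\int_{J_j\cap[0,x]}(1-f')$. On $\Lambda_j$, let $\tilde f:=f+h$ at the points with cost $1$, and $\tilde f:=f$ at the others. On $\Lambda_i$ with $i\ne j$, let $\tilde f:=\max\{f,\tilde f(x_i-\delta_i)\}$.

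Then $\tilde f\in\cH$ and $0\le\tilde f-f\le h$. Also, $\tilde f=f$ on the later layers of the same sweep, since their intervals lie to the left of $J_j$. By (\ref{resid}) and (\ref{bdd}),
\[
\sum_{k\le t}\big(G_{t,k}-f(S_k)\big)(\tilde f-f)(S_k)\ge h\Big(\frac34\cdot\frac{8^j}{3}-\frac54\sum_{i<j}8^i-Kk_0\Big)\ge h\Big(\frac{8^j}{14}-Kk_0\Big).
\]
This is positive for a late enough sweep. But $f$ minimizes the squared error over the convex set $\cH$, so the left side is nonpositive. This contradiction completes the proof. \qed

\section{Proof of Proposition \ref{prop:trap}}\label{app:trap}

\textbf{Reduction to action $1$.} Set
\[
A:=R+2\|f\|+2|\theta|+2,\qquad B:=\frac{R+2\|f\|+A}{1-\beta},\qquad M:=2B+R+2\|f\|.
\]
We claim that $\|Q_t(\cdot,1)\|\le B$ and $Q_t(\cdot,0)\ge B$ for all $t$. This holds at $t=0$. As long as it holds, $V_t=Q_t(\cdot,1)$. The targets for action $1$ are then at most $2\|f\|+A+\beta B=B-R$ in absolute value, and those for action $0$ are at least $M-\|f\|-B\ge B+R$. A fit lies within $R$ of the range of its targets, so the claim follows by induction.

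Let $v_m$ be the fit for action $1$ after this action has been used $m$ times, with $v_0=f$. Put $e_m:=v_m-f$ and $\Delta_m:=\Delta(v_m)$. Let $X_m$, $G_m$ and $\zeta_m$ denote the state, the target and the cost noise at the $m$-th use. The pairs $(X_m,\zeta_m)$ are i.i.d., with independent components and $X_m\sim p$, and $(X_{m+1},\zeta_{m+1})$ is independent of the earlier uses and of $v_0,\dots,v_m$. Since $q=1$,
\begin{align}\label{target}
G_{m+1}-f(X_{m+1})=\zeta_{m+1}+\beta e_m(j)+\beta\Delta_m\one_{\ne j}(X_{m+1}).
\end{align}
Define
\[
\hat p_m(k):=\frac1m\sum_{l\le m}\one_{\{X_l=k\}},\qquad \Gamma_m(k):=\frac1m\sum_{l\le m}\one_{\{X_l=k\}}\big(G_l-f(k)\big).
\]
Once all states have been seen, $v_m$ is a $\hat p_m$-fit of $f+\Gamma_m/\hat p_m$. Below, $\varepsilon\in(0,1)$ is chosen small and then $m_0$ is chosen large. The constants $K$ depend on neither.

\textbf{Reaching the perturbed data.} Fix a sequence of $m_0$ states whose frequencies are within $\varepsilon$ of $p$. Let $\Omega_0$ be the event that $X_1,\dots,X_{m_0}$ is this sequence and that each $G_l$, $l\le m_0$, is within $\varepsilon$ of $(f+\theta\one_{\ne j})(X_l)$.

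If the first $l$ of these requirements are met, then $\|e_l\|\le R+2\|f\|+|\theta|+1$. By (\ref{target}), the next one asks $X_{l+1}$ to take a given value and $\zeta_{l+1}$ to fall in an interval of length $2\varepsilon$. This interval lies in $[-A,A]$ by the choice of $A$. Hence $P(\Omega_0)>0$. On $\Omega_0$,
\[
|\hat p_{m_0}(k)-p_k|\le\varepsilon,\qquad|\Gamma_{m_0}(k)-p_k\theta\one_{\ne j}(k)|\le K\varepsilon .
\]

\textbf{Reduction to a scalar recursion.} For $m\ge m_0$, define the bounded sequences
\[
a_m:=\frac1m\sum_{l=m_0}^{m-1}\beta e_l(j),\qquad\theta_m:=\frac1m\Big(m_0\theta+\sum_{l=m_0}^{m-1}\beta\Delta_l\Big).
\]
By (\ref{target}), for each $k\in D$ the processes
\[
m\big(\hat p_m(k)-p_k\big)\qquad\text{and}\qquad m\big(\Gamma_m(k)-p_k(a_m+\theta_m\one_{\ne j}(k))\big),\qquad m\ge m_0,
\]
are martingales with increments bounded by $K$. By the Azuma--Hoeffding inequality, the conditional probability given $\Omega_0$ that one of them is, at some time $m$, more than $\varepsilon m$ away from its initial value is at most
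\[
4|D|\sum_{m>m_0}\exp\big(-\varepsilon^2m/(2K^2)\big).
\]
This is below $1/2$ for large $m_0$. Thus, for small $\varepsilon$, there is an event of positive probability on which, for all $m\ge m_0$ and $k\in D$,
\begin{align}\label{track}
|\hat p_m(k)-p_k|\le2\varepsilon\le\eta,\qquad\Big|\frac{\Gamma_m(k)}{\hat p_m(k)}-a_m-\theta_m\one_{\ne j}(k)\Big|\le K\varepsilon\le\frac\eta2 .
\end{align}

\textbf{A barrier.} We work on this event. Let $z_m:=\theta_m/\theta$ and $\nu:=\min\{\eta/(2|\theta|),1/2\}$. Then
\[
z_{m_0}=1,\qquad z_{m+1}=z_m+\frac{1}{m+1}\Big(\frac{\beta\Delta_m}{\theta}-z_m\Big).
\]
If $z_m\in[1-\nu,1]$, then (\ref{track}) and Lemma \ref{lem:amp} give $\beta\Delta_m/\theta>1$, so $z_{m+1}\ge z_m$. If $z_m>1$, then $z_{m+1}\ge1-K/m_0\ge1-\nu$ for large $m_0$. Hence $z_m\ge1/2$ for all $m\ge m_0$.

Up to a vanishing term, $z_m$ is the time average of $\beta\Delta_l/\theta$. Therefore $\limsup_m|\Delta_m|\ge|\theta|/2$. Since $|\Delta_m|\le2\|e_m\|_D$, the proposition follows. \qed

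\begin{thebibliography}{99}\small

\bibitem{baird} L. Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem{choi} D. Choi and B. Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. \emph{Discrete Event Dynamic Systems}, 16, 2006.

\bibitem{cipriani} F. Cipriani and G. Grillo. Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. \emph{J. Reine Angew. Math.}, 562, 2003.

\bibitem{ernst} D. Ernst, P. Geurts, and L. Wehenkel. Tree-based batch mode reinforcement learning. \emph{J. Mach. Learn. Res.}, 6, 2005.

\bibitem{gordon} G. J. Gordon. Stable function approximation in dynamic programming. In \emph{ICML}, 1995.

\bibitem{kara} A. D. Kara. Reinforcement learning with function approximation for non-Markov processes. arXiv:2601.00151, 2026.

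\bibitem{ksy} A. D. Kara, N. Saldi, and S. Y\"uksel. Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. \emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{ky23} A. D. Kara and S. Y\"uksel. Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability. \emph{Math. Oper. Res.}, 48(4), 2023.

\bibitem{ky24} A. D. Kara and S. Y\"uksel. Q-learning for stochastic control under general information structures and non-Markovian environments. \emph{Trans. Mach. Learn. Res.}, 2024.

\bibitem{kunnumkal} S. Kunnumkal and H. Topaloglu. Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm. \emph{INFORMS J. Comput.}, 20(2), 2008.

\bibitem{laiwei} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10(1), 1982.

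\bibitem{leelim} D. Lee and H.-D. Lim. A switching system theory of Q-learning with linear function approximation. arXiv:2605.11021, 2026.

\bibitem{leon} R. H. Leon and A. D. Kara. Discrete-time stochastic control beyond i.i.d. noise. arXiv:2611.14088, 2026.

\bibitem{majeed} S. J. Majeed and M. Hutter. On Q-learning convergence for non-Markov decision processes. In \emph{IJCAI}, 2018.

\bibitem{mehta} P. Mehta and S. Meyn. Optimistic training and convergence of Q-learning -- extended version. arXiv:2602.06146, 2026.

\bibitem{melo} F. S. Melo, S. P. Meyn, and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. In \emph{ICML}, 2008.

\bibitem{munos} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{J. Mach. Learn. Res.}, 9, 2008.

\bibitem{murota} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem{rwd} T. Robertson, F. T. Wright, and R. L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.

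\bibitem{shah} D. Shah and Q. Xie. Q-learning with nearest neighbors. In \emph{NeurIPS}, 2018.

\bibitem{sinclair} S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 3(3), 2019.

\bibitem{stampacchia} G. Stampacchia. Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Ann. Inst. Fourier}, 15(1), 1965.

\bibitem{tang} Z. Tang, Y. Feng, N. Zhang, J. Peng, and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. In \emph{NeurIPS}, 2020.

\bibitem{tvr96} J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.

\bibitem{wang} S. Wang. Q-learning with stable infinite-dimensional linear function approximation. arXiv:2608.22636, 2026.

\bibitem{watkins} C. J. C. H. Watkins and P. Dayan. Q-learning. \emph{Machine Learning}, 8, 1992.

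\bibitem{xie} T. Xie and N. Jiang. Batch value-function approximation with only realizability. In \emph{ICML}, 2021.

\end{thebibliography}

\end{document}
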